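# On Distinguishing and Learning Read-k-Times Branching Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Krause* and *Lucks* showed that, for constant $k$, nondeterministic syntactic read-$k$ branching programs can be distinguished from random functions, and they left open whether such programs can be learned. We give a learning algorithm with membership queries that works under every product distribution and needs no information on the order in which variables are read. For nondeterministic or bounded-error randomized programs of size $s$ it reaches error $\varepsilon$ in time
$$\exp\big(2^{O(\sqrt k)}\,n^{2/3}\log^{1/3}(s/\varepsilon)\big).$$
For constant $k$ this is $2^{\tilde O(n^{2/3})}$ at polynomial size and $2^{o(n)}$ at every size $2^{o(n)}$. It stays subexponential up to $k=c\log^2 n$, whereas the classical lower bounds for the model end at $k=O(\log n)$. We also prove exponential lower bounds for an explicit function up to $k=c\log^2 n$, and we rule out pseudorandom function generators for all $k=o(\log^2 n)$. The learner comes from a general conversion of multiparty discrepancy tests with unknown, input-dependent partitions into learning algorithms. Learning in quasipolynomial time remains open.

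**Keywords** Branching Programs, Learnability, Pseudorandomness, Multiparty Communication, Lower Bounds

## 1 Definitions and Motivation

### 1.1 Read-k Programs, Distinguishers and Learners

Boolean functions map $\{0,1\}^n$ to $\{-1,1\}$, where $1$ means acceptance. Logarithms are binary. We write $\langle g,h\rangle=\mathbf E[gh]$ and $\|g\|_1=\mathbf E|g|$. The point of $[-1,1]$ nearest to a real number $u$ is $\operatorname{clip}(u)$.

A **branching program** is a directed acyclic graph with a source, an accepting sink and a rejecting sink. Its size $s\ge2$ is its number of nodes. An inner node either tests a variable and follows the edge labelled by its value, or is a choice node.

- A **nondeterministic** program accepts if some sequence of choices leads to the accepting sink.
- In a **randomized** program each choice node carries a distribution on its outgoing edges. The program has **bias** $\beta$ if it is correct with probability at least $1/2+\beta$ on every input.
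- A program is **syntactically read-$k$** if no path from the source to a sink, consistent or not, tests a variable more than $k$ times. Different paths may use different orders.

A **read-$k$ program** will mean a syntactically read-$k$ program of either kind. In the nondeterministic case we set $\beta=1/2$.

As in [14], a **distinguisher** uses membership queries to tell the functions of a given family from a uniformly random function. Its **ratio** is its running time divided by its advantage. A family is a pseudorandom function generator (PRFG) if every distinguisher has ratio $2^{n^{\Omega(1)}}$. A model without polynomial-size PRFGs is **cryptographically weak**.

A **learner** receives the size parameters, an error bound $\varepsilon\in(0,1)$, membership queries to $f$, and independent samples from an unknown product distribution $D$ on $\{0,1\}^n$. With probability at least $3/4$ it must output a circuit that differs from $f$ with probability at most $\varepsilon$ under $D$. Repetition and testing raise the confidence in the usual way.

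### 1.2 Decomposable Functions

Let $T$ be a set of $t$ variables and let $p\ge2$. A **$(p,\gamma)$-frame** in $T$ is a tuple $\pi=(S_1,\dots,S_p)$ of disjoint subsets of $T$, called blocks, each of size at least $\gamma t$. There are at most $(p+1)^t$ frames. A **$\pi$-product** is a function $\chi_1\cdots\chi_p$, where $\chi_j:\{0,1\}^n\to[-1,1]$ does not depend on the variables in $S_j$.

We call $f$ **$(p,\gamma,B,t)$-decomposable** if for every set $T$ of $t$ variables there is a function
$$P=\sum_\nu c_\nu\chi^\nu\quad\text{with}\quad\sum_\nu|c_\nu|\le B\quad\text{and}\quad f(x)P(x)\ge1\ \text{ for all }x,\tag{1}$$
where each $\chi^\nu$ is a product for some $(p,\gamma)$-frame in $T$. Each term may have its own frame, and our algorithms are told none of them. Note that (1) is preserved when variables outside $T$ are fixed.

As an example, consider a **DNNF**. This is a circuit of binary AND and OR gates over literals in which the two inputs of each AND gate have disjoint variable sets $\operatorname{var}(\cdot)$. We adapt the rectangle cover of [6].

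Let $t\ge3$. Place a unary OR gate above the output and declare its variable set to be everything. On an accepted input, walk down from this gate. At an OR gate move to a satisfied child, and at an AND gate move to a child with the most variables in $T$. Stop at the first wire $(v,w)$ with $|\operatorname{var}(w)\cap T|\le2t/3$. For each such wire fix a set $X$ with
$$\operatorname{var}(w)\cap T\subseteq X\subseteq\operatorname{var}(v)\cap T,\qquad t/3\le|X|\le2t/3,$$
taking $X=\operatorname{var}(w)\cap T$ if $v$ is an AND gate.

An input is accepted exactly if two conditions hold for one of these wires. The first is that $w$ is satisfied, which does not depend on $T\setminus X$. The second is that, on some path from the top ending with this wire, all side inputs of AND gates are satisfied, which does not depend on $X$. Let $P$ be twice the number of wires meeting both conditions, minus one. This shows that **a DNNF of size $s$ is $(2,1/3,7s,t)$-decomposable for all $3\le t\le n$**.

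### 1.3 Motivation, Earlier Work and Plan of the Paper

*Krause* and *Lucks* [14] turned several lower bound methods into distinguishers and asked whether the models concerned can also be learned. For $AC^0[p]$ this was settled by *Carmosino, Impagliazzo, Kabanets* and *Kolokolova* [7]. Their reduction composes the target with a Nisan–Wigderson design, an operation that does not preserve the read-$k$ property.

The classical learners for branching programs use a given variable order [4, 10], or require that each variable label only one node [16]. For general programs of subquadratic size, *Servedio* and *Tan* [19] obtain learners with running time $2^{n-n^\delta}$. We know of no published learner with time $2^{o(n)}$ for polynomial-size nondeterministic read-once programs, or for polynomial-size deterministic read-twice programs.

The closest earlier technique is due to *Karchmer* [12, 13]. For a known partition into $p$ parts, he predicts one vertex of a combinatorial cube from the other vertices. Tabulating the required subfunctions gives an agnostic learner with time about $2^{n-n/p}$. We learn the subfunctions recursively instead, which raises three difficulties.

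- The usual analysis of the cube predictor needs subfunctions with error about $\varepsilon^{2^p}$ to exploit correlation $\varepsilon$. Such a loss cannot be iterated often. We construct a predictor whose loss is linear in the error of the subfunctions.
- The frames are unknown and vary with the input. We search a small window of variables for a useful frame, and recurse only on the frame that is found.
- Combining predictions for different frames causes many nested evaluations. We avoid this by evaluating each hypothesis on a whole window at once.

Our decomposition of programs uses the traces of *Borodin, Razborov* and *Smolensky* [5], which were applied to randomized programs in [18, 21]. We combine them with the multiparty method that *Babai, Nisan* and *Szegedy* [2] used for oblivious programs of length up to about $n\log^2n$. *Beame* and *Vee* [3] carried that method over to non-oblivious programs on large domains. Two-party protocols with many partitions are studied in [9]. The lower bounds for Boolean read-$k$ programs in [5, 15, 18, 21] require $k=O(\log n)$.

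Section 2 contains the distinguisher, the lower bound and our main result, the learner for read-$k$ programs (Theorems 1, 2 and 3). Section 3 proves that every decomposable function is learnable (Theorem 4). Section 4 discusses what remains open. The Appendix contains standard facts about box norms and the construction of the predictor.

## 2 Weakness, Lower Bounds and Learnability for Read-k Programs

Throughout this section, $k\ge1$ and
$$p=\lceil\sqrt k\rceil+1,\qquad q=(1-1/p)^k,\qquad\gamma=\frac q{4p},\qquad A=\Big\lceil\frac{64kp^3}{q^2}\Big\rceil,\qquad B=\frac{3s^{2kA}}\beta.$$
Since $q\ge4^{-k/p}$, each of $2^p$, $1/\gamma$ and $A$ is $2^{O(\sqrt k)}$. Also $\log B\le2^{O(\sqrt k)}\log(s/\beta)$.

**Lemma 1.** *A function computed by a read-$k$ program of size $s$ is $(p,\gamma,B,t)$-decomposable for every $t$ with $A\le t\le n$.*

*Proof.* Fix $T$. For nodes $v,w$, let $X(v,w)$ be the set of variables of $T$ that are tested on at least one path from $v$ to $w$, not counting the test at $w$. As $w$ advances along a path from $v$, this set can only grow.

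Cut each path from the source $v_1$ to the accepting sink as follows. Given $v_i$, let $w_i$ be the last node from $v_i$ onwards with $|X(v_i,w_i)|\le t/A$. If $w_i$ is the sink, put $\ell=i$ and $v_{\ell+1}=w_\ell$, and stop. Otherwise let $v_{i+1}$ be the next node of the path. The sequence $(v_1,w_1,\dots,v_\ell,w_\ell)$ is the *trace* of the path. By monotonicity, every path through these nodes that steps directly from $w_i$ to $v_{i+1}$ for all $i<\ell$ has the same trace.

A variable lies in at most $k$ of the sets $X(v_i,v_{i+1})$. Otherwise, concatenating witnessing paths would violate the read-$k$ condition. For $i<\ell$ these sets have more than $t/A$ elements, so $\ell-1\le kA$. A trace is determined by $2(\ell-1)$ nodes, and hence there are at most $2s^{2kA}$ traces.

Fix a trace. For a randomized program, let $u_i(x)$ be the probability that a computation started at $v_i$ reaches $w_i$ and, if $i<\ell$, then steps to $v_{i+1}$. For a nondeterministic program, let $u_i(x)\in\{0,1\}$ indicate that this is possible. Within $T$, the function $u_i$ depends only on the set $X_i$ consisting of $X(v_i,w_i)$ and the variable of $T$ tested at $w_i$, if there is one. We have $|X_i|\le2t/A$ and $X_i\subseteq X(v_i,v_{i+1})$.

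We claim that $u_1\cdots u_\ell$ is a product for some frame. Split $T$ into parts $T_1,\dots,T_p$ of size at least $t/(2p)$. Colour the indices $1,\dots,\ell$ independently and uniformly with $p$ colours. Let $S_j$ consist of the variables of $T_j$ that lie in no $X_i$ of colour $j$. Then $\mathbf E|S_j|\ge qt/(2p)$.

For two variables, the events of belonging to $S_j$ are independent unless some $X_i$ contains both. Thus $\operatorname{Var}|S_j|\le t\cdot k\cdot2t/A$, and Chebyshev's inequality gives
$$\Pr[\,|S_j|<\gamma t\,]\le\frac{32kp^2}{Aq^2}\le\frac1{2p}.$$
So some colouring yields a frame. The product of the $u_i$ of colour $j$ does not depend on $S_j$, which proves the claim.

Let $U$ be the sum of $u_1\cdots u_\ell$ over all traces. For a randomized program, $U$ is the acceptance probability. For a nondeterministic program, $U=0$ on rejected inputs and $U\ge1$ on accepted inputs. In both cases $P=(2U-1)/(2\beta)$ satisfies $fP\ge1$. Its total weight is at most $(4s^{2kA}+1)/(2\beta)\le B$. □

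We now describe the test that goes with Lemma 1. Let $\pi$ be a frame in $T$. A *random cube* is obtained from independent uniform $x,x'\in\{0,1\}^T$. Its vertex $x^\omega$, for $\omega\in\{0,1\}^p$, agrees with $x'$ on the blocks $S_j$ with $\omega_j=1$, and with $x$ elsewhere. For $F:\{0,1\}^T\to\{-1,1\}$ put
$$\operatorname{Box}_\pi(F)=\mathbf E\prod_\omega F(x^\omega)\ \ge 0.$$
Apply inequality (9) of the Appendix for each setting of the variables outside the blocks, and then use concavity. This gives $|\langle F,\chi\rangle|\le\operatorname{Box}_\pi(F)^{1/2^p}$ for every $\pi$-product $\chi$. If $F$ arises from a decomposable function by fixing all variables outside $T$, then $\langle F,P\rangle\ge1$, and therefore
$$\max_\pi\operatorname{Box}_\pi(F)\ge B^{-2^p}.\tag{2}$$

Put $r=\lceil8\gamma^{-1}\log(p+1)\rceil$ and $d=r2^p$. Let $t_0$ be the least integer $t\ge A$ with
$$2^{\gamma t/4}\ge2^{p+1}\sqrt{2r}\,B^{2^p}.\tag{3}$$
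Then $d=2^{O(\sqrt k)}$ and $t_0\le2^{O(\sqrt k)}\log(s/\beta)$.

**Lemma 2.** *Let $t\ge t_0$. If the values of $F$ are uniform and $d$-wise independent, then (2) holds with probability at most $1/3$.*

*Proof.* Fix $\pi$. The moment $\mathbf E_F[\operatorname{Box}_\pi(F)^r]$ equals the probability that $r$ independent random cubes cover every point an even number of times, counting multiplicities.

Draw the cubes in order. Call a cube *fresh* if its $2^p$ vertices are distinct and belong to no earlier cube. In an even cover, every vertex of a fresh cube is also a vertex of a cube that is not fresh. So at least $r/2$ cubes are not fresh. Given the earlier cubes, a cube fails to be fresh with probability at most
$$p2^{-\gamma t}+r4^p2^{-t}\le\kappa:=2r4^p2^{-\gamma t}.$$
The moment is therefore at most $(2\sqrt\kappa)^r$. By Markov's inequality and (3),
$$\Pr\big[\operatorname{Box}_\pi(F)\ge B^{-2^p}\big]\le\big(2\sqrt\kappa\,B^{2^p}\big)^r\le2^{-\gamma tr/4}\le(p+1)^{-2t}.$$
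A union bound over the frames completes the proof. □

**Theorem 1.** *If $n\ge t_0$, read-$k$ programs of size $s$ have a distinguisher of ratio $(s/\beta)^{2^{O(\sqrt k)}}n^{O(1)}$. For nondeterministic and bounded-error programs of polynomial size, the ratio is polynomial when $k$ is constant, and the model is cryptographically weak whenever $k=o(\log^2n)$.*

*Proof.* Let $T$ consist of the first $t_0$ variables and set the others to zero. Query the resulting function $F$ everywhere, and accept if (2) holds. This takes time $2^{O(pt_0)}n^{O(1)}$. By Lemmas 1 and 2 the advantage is at least $2/3$. For polynomial $s/\beta$ and $k=o(\log^2n)$ we have $pt_0=n^{o(1)}$. □

**Theorem 2.** *There are functions $f_{n,k}$ on $n$ variables, computable in polynomial time, for which every read-$k$ program satisfies $\log(s/\beta)\ge n/2^{O(\sqrt k)}$. In particular, for some $c>0$, a function in $\mathrm P$ requires nondeterministic and bounded-error read-$(c\log^2n)$ programs of size $2^{\Omega(\sqrt n)}$.*

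*Proof.* Let $t=\lfloor n/(d+1)\rfloor$. If $t=0$, take any constant function. Otherwise read the first $(d+1)t$ input bits as elements $x,a_0,\dots,a_{d-1}$ of $\mathbf F_{2^t}$, a field that can be constructed in polynomial time [20]. Put
$$f_{n,k}=(-1)^{\operatorname{Tr}(a_0+a_1x+\dots+a_{d-1}x^{d-1})}.$$
For random coefficients, the values at different $x$ are uniform and $d$-wise independent. If $t\ge t_0$, Lemma 2 gives coefficients for which (2) fails, contradicting Lemma 1. Hence $t<t_0$, and so $n<(d+1)t_0\le2^{O(\sqrt k)}\log(s/\beta)$. □

The following is our main result.

**Theorem 3.** *Nondeterministic and randomized read-$k$ programs of size $s$ are learnable with membership queries, under every product distribution, in time*
$$\exp\Big(2^{O(\sqrt k)}\,n^{2/3}\log^{1/3}\frac s{\beta\varepsilon}\Big).$$
*DNNFs of size $s$ are learnable in the same model in time $\exp\big(O(n^{2/3}\log^{1/3}(s/\varepsilon))\big)$.*

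*Proof.* Put $\Lambda=\log(s/(\beta\varepsilon))$ and $t=\max\{A,\lceil n^{2/3}\Lambda^{1/3}\rceil\}$. If $t\ge n$, query the whole truth table. Otherwise apply Lemma 1 and Theorem 4 of the next section. The logarithm of the running time is at most
$$2^{O(\sqrt k)}\big(t+(n/t)^2\Lambda\big)\le2^{O(\sqrt k)}n^{2/3}\Lambda^{1/3}.$$
For DNNFs, use the decomposition from subsection 1.2, with $3$ in place of $A$ and $\beta=1/2$. □

We note three consequences, for constant $\varepsilon$.

- For constant $k$ and $\beta$, every size $2^{o(n)}$ is learnable in time $2^{o(n)}$. This range cannot be enlarged. Decision trees of size $O(2^{\alpha n})$ compute all functions of $\lfloor\alpha n\rfloor$ variables, and learning these takes $2^{\Omega(\alpha n)}$ queries.
- There is a $c>0$ such that read-$(c\log^2n)$ programs with $s/\beta\le2^{n^c}$ are learnable in time $2^{O(n^{3/4})}$.
- The theorem covers majority votes of an odd number $M$ of deterministic read-$k$ programs with unrelated orders. Running one of them at random gives a read-$k$ program of bias $1/(2M)$.

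## 3 From Distinguishing to Learning

**Theorem 4.** *Let $p\ge2$, $B\ge2$, $t\le n$ and $L=\lceil n/(\gamma t)\rceil$. The $(p,\gamma,B,t)$-decomposable functions are learnable with membership queries, under every product distribution, in time*
$$\exp\big(O(pt+4^pL^2\log(B/\varepsilon))\big).$$

The proof uses a predictor on a finite grid. Let $\eta<1$ be a power of two, and put
$$\lambda=\eta^{-2^p},\qquad m=2^p\lambda/\eta,\qquad Y=\{1,\dots,m\}^p.$$
We give $Y$ the uniform measure. A *product on $Y$* is a product of $p$ functions into $[-1,1]$, of which the $j$th ignores coordinate $j$. With $\operatorname{Box}$ as defined in subsection 5.1, set, for $G:Y\to[-1,1]$,
$$\operatorname{val}(G)=\min_{R:Y\to[-1,1]}\big(\|G-R\|_1+\lambda\operatorname{Box}(R)\big).$$
Informally, this is the distance of $G$ from the functions that look random to the cube test.

**Lemma 3.** *(a) We have $0\le\operatorname{val}(G)\le1$, and $|\langle G,\chi\rangle|\le\operatorname{val}(G)+\eta$ for every product $\chi$ on $Y$. The value can be computed to within $\eta/2$.*

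*(b) There is a deterministic predictor which, given $i\in Y$ and $G_1,\dots,G_p:Y\to[-1,1]$, returns a number $\Psi(i)\in[-1,1]$. It reads $G_j$ only at points $y$ with $y_j<i_j$. For every $G:Y\to[-1,1]$,*
$$\langle G,\Psi\rangle\ge\operatorname{val}(G)-2\sum_{j=1}^p\|G-G_j\|_1-2p\eta.\tag{4}$$
*Both algorithms take time polynomial in $m^p$ and the bit length of the entries. Each $\Psi(i)$ is a dyadic number with $m^{O(p)}$ bits.*

The proof is in subsection 5.2. The copies $G_j$ may disagree with each other, and the loss in (4) is linear in their errors. These two properties make recursion possible.

*Proof of Theorem 4.* We define a procedure $\mathrm{LEARN}(f',V,\delta)$. Here $f'$ arises from $f$ by fixing the variables outside $V$. The procedure returns a random function $h:\{0,1\}^V\to[-1,1]$ with
$$\mathbf E\,\|f'-h\|_1\le\delta.\tag{5}$$
Norms and inner products of functions on $\{0,1\}^V$ refer to the marginal of $D$.

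If $|V|\le t$, the procedure queries and returns the table of $f'$. Otherwise, let the *window* $T$ consist of the first $t$ variables of $V$. Let $\eta$ be the largest power of two not exceeding $\delta/(11pB)$, and put $N=\eta^{-2}$ and $h_0=0$. For $\tau=0,\dots,N-1$, write $g_\tau=(f'-h_\tau)/2$ and carry out the following steps with fresh randomness.

**Step 1: Select a frame.** A *random grid* for a frame $\pi=(S_1,\dots,S_p)$ in $T$ consists of assignments $a_{j,1},\dots,a_{j,m}$ to each block $S_j$, together with one assignment $z$ to the rest of $V$. All of them are drawn independently from the marginals of $D$. The grid defines
$$G(y)=g_\tau(a_{1,y_1},\dots,a_{p,y_p},z),\qquad v(\pi)=\mathbf E\operatorname{val}(G).$$
Using membership queries and Lemma 3(a), estimate $v(\pi)$ to within $\eta$ for every frame, with total failure probability at most $\eta$. By Hoeffding's inequality, $O(\eta^{-2}(pt+\log(1/\eta)))$ grids per frame suffice. Select a frame $\pi$ with the largest estimate.

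**Step 2: Learn subfunctions.** Draw $i\in Y$ uniformly. For each $j$ and each $b\ne i_j$, draw a new assignment $a_{j,b}$ to $S_j$ and compute
$$h_{j,b}=\mathrm{LEARN}\big(f'|_{a_{j,b}},\,V\setminus S_j,\,\eta\big).$$

**Step 3: Predict.** For $x\in\{0,1\}^V$ and $y\in Y$, let $x[y]$ arise from $x$ by overwriting $S_j$ with $a_{j,y_j}$ for all $j$ with $y_j\ne i_j$. For $y_j\ne i_j$ put
$$G_j(y)=\tfrac12\big(h_{j,y_j}(x[y])-h_\tau(x[y])\big),$$
where $h_{j,b}$ ignores the variables in $S_j$. Let $\psi_\tau(x)$ be the output of the predictor at $i$. The predictor never reads the entries that we left undefined.

**Step 4: Update.** Put $h_{\tau+1}=\operatorname{clip}(h_\tau+\eta\psi_\tau)$.

Finally, return $h_\tau$ for a uniformly random $\tau\in\{0,\dots,N-1\}$. This hypothesis is determined by stored data and makes no queries. Step 4 is the usual update of boosting and regularity arguments; see [22].

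*Correctness.* We prove (5) for all subfunctions by induction on $|V|$. Fix a round, condition on the earlier rounds, and write $g=g_\tau$.

Since $|h_\tau|\le1$, we have $g=f'|g|$. The representation (1) for the window $T$ therefore gives $\|g\|_1\le\langle g,P\rangle$. So some frame $\pi^*$ has a product $\chi$ with $|\langle g,\chi\rangle|\ge\|g\|_1/B$. On a random grid for $\pi^*$, the function $\chi$ becomes a product on $Y$, and each grid point is distributed according to $D$. Lemma 3(a) yields $v(\pi^*)\ge\|g\|_1/B-\eta$. All values $v(\pi)$ lie in $[0,1]$, so the selected frame satisfies
$$\mathbf E\,v(\pi)\ge v(\pi^*)-3\eta\ge\|g\|_1/B-4\eta.\tag{6}$$

Now condition on $\pi$ too, and consider the following experiment. Draw a complete random grid, and run the recursive call for all pairs $(j,b)$. This defines $G$ on all of $Y$. It also defines each $G_j$ on all of $Y$, by evaluating $(h_{j,y_j}-h_\tau)/2$ at the grid point with index $y$. Only then draw $i$, and put $x=(a_{1,i_1},\dots,a_{p,i_p},z)$.

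The point $x$ has distribution $D$. It is independent of the collection consisting of $i$ and all $a_{j,b},h_{j,b}$ with $b\ne i_j$. That collection is distributed as in Step 2, and the function $\psi_\tau$ built from it satisfies $\psi_\tau(x)=\Psi(i)$. Moreover $g(x)=G(i)$, and $i$ is independent of $(G,G_1,\dots,G_p)$. Consequently
$$\mathbf E\langle g,\psi_\tau\rangle=\mathbf E\langle G,\Psi\rangle.$$

For fixed $y$ and $j$, the part of the grid point outside $S_j$ is independent of $(a_{j,y_j},h_{j,y_j})$. The induction hypothesis thus gives $\mathbf E\|G-G_j\|_1\le\eta/2$. By (4), $\mathbf E\langle g,\psi_\tau\rangle\ge v(\pi)-3p\eta$. Removing the conditioning and using (6) and $p\ge2$, we obtain
$$\mathbf E\langle g_\tau,\psi_\tau\rangle\ge\mathbf E\|g_\tau\|_1/B-5p\eta.\tag{7}$$

Clipping does not increase the distance to $f'$, so
$$\|f'-h_{\tau+1}\|_2^2\le\|f'-h_\tau\|_2^2-4\eta\langle g_\tau,\psi_\tau\rangle+\eta^2.$$
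We have $\|f'-h_0\|_2^2=1$ and $N\eta^2=1$. Summing over the rounds shows that the average of $\langle g_\tau,\psi_\tau\rangle$ is at most $\eta/2$. Together with (7) this gives
$$\mathbf E\|f'-h\|_1\le2B\big(5p+\tfrac12\big)\eta\le11pB\eta\le\delta,$$
which is (5).

The learner calls $\mathrm{LEARN}$ on $f$ with $\delta=\varepsilon/4$ and outputs $\operatorname{sign}(h)$. Its error is at most $\|f-h\|_1$. By Markov's inequality, this is at most $\varepsilon$ with probability at least $3/4$.

*Size of the recursion.* Each recursive call removes at least $\gamma t$ variables, so the depth is at most $L$. Every value of $\eta$ that occurs is at least
$$\eta_0=\frac\varepsilon{4(22pB)^L}.$$
A call has at most $Npm\le\eta_0^{-O(2^p)}$ children. Hence the total number of calls is at most $Z=\eta_0^{-O(2^pL)}$.

*Evaluating a hypothesis.* Let $T(V)$ denote the window of $V$, with $T(V)=V$ if $|V|\le t$. Given $x$, we compute the entire table of $h$ on the subcube through $x$ with free variables $T(V)$. For a block $S_j\subseteq T(V)$ we have
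$$T(V)\setminus S_j\subseteq T(V\setminus S_j).$$
Therefore one table from each child contains all values of that child that are needed anywhere on the subcube.

For a point $x'$ of the subcube, all points $x'[y]$ lie in the subcube as well. Thus the table of $h_{\tau+1}$ is obtained from the table of $h_\tau$ and the children's tables by $2^t$ runs of the predictor. Each call of the recursion is visited once. By the last assertion of Lemma 3, all entries have $\eta_0^{-O(p2^p)}$ bits. An evaluation therefore takes time $Z\,2^{O(t)}\eta_0^{-O(p2^p)}n^{O(1)}$. The same bound holds for each intermediate $h_\tau$.

*Total time.* A sampled grid in Step 1 costs $m^p$ queries, one table evaluation, and one use of Lemma 3(a). There are at most $(p+1)^t$ frames per round. Converting the final evaluation procedure into a circuit has polynomial overhead. The total time is thus polynomial in $Z$, $(p+1)^t$, $\eta_0^{-p2^p}$ and $n\le Lt$. Its logarithm is
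$$O\Big(pt+2^p(L+p)\big(L\log(pB)+\log(1/\varepsilon)\big)\Big)=O\big(pt+4^pL^2\log(B/\varepsilon)\big).\qquad\square$$

## 4 Final Discussion: Distinguishers, Lower Bounds, Open Problems

For read-$k$ programs, one property yields a distinguisher, a lower bound and a learner, each of them nontrivial up to $k$ of order $\log^2n$. This supports the connection between the three tasks that was proposed for study in [14].

The learner is much slower than the distinguisher. If efficient means quasipolynomial, as it does in [14], then Theorem 3 does not settle the learnability of read-$k$ programs. The exponent $2/3$ balances two costs. Searching and tabulating a window costs $2^{O(t)}$. The recursion has about $n/t$ levels and loses a factor $O(pB)$ in accuracy at each of them, which costs $2^{\tilde O((n/t)^2)}$. Can useful frames be found in large windows without exhaustive search?

The proof uses the independence of the blocks under $D$. For arbitrary distributions, *Angluin* and *Kharitonov* [1] showed under cryptographic assumptions that even nondeterministic automata cannot be predicted in polynomial time with membership queries. Our method gives no upper bound in that setting.

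The traces in Lemma 1 depend on the syntactic restriction, so our results say nothing about programs that are read-$k$ only on consistent paths. They also do not cover the threshold-$\mathrm{MOD}_2$ circuits of [14], whose weights may make $B$ exponential.

Finally, is $\log^2n$ the true threshold? We do not know whether polynomial-size read-$O(\log^2n)$ programs can compute a PRFG.

## References

1. D. Angluin, M. Kharitonov. When won't membership queries help? J. Comput. Syst. Sci. 50, 1995.
2. L. Babai, N. Nisan, M. Szegedy. Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs. J. Comput. Syst. Sci. 45, 1992.
3. P. Beame, E. Vee. Time-space tradeoffs, multiparty communication complexity, and nearest-neighbor problems. STOC 2002.
4. A. Beimel, F. Bergadano, N. Bshouty, E. Kushilevitz, S. Varricchio. Learning functions represented as multiplicity automata. J. ACM 47, 2000.
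5. A. Borodin, A. Razborov, R. Smolensky. On lower bounds for read-k-times branching programs. Comput. Complexity 3, 1993.
6. S. Bova, F. Capelli, S. Mengel, F. Slivovsky. Knowledge compilation meets communication complexity. IJCAI 2016.
7. M. Carmosino, R. Impagliazzo, V. Kabanets, A. Kolokolova. Learning algorithms from natural proofs. CCC 2016.
8. N. Cesa-Bianchi, G. Lugosi. Prediction, Learning, and Games. Cambridge University Press, 2006.
9. P. Ďuriš, J. Hromkovič, S. Jukna, M. Sauerhoff, G. Schnitger. On multi-partition communication complexity. Inform. and Comput. 194, 2004.
10. R. Gavaldà, D. Guijarro. Learning ordered binary decision diagrams. ALT 1995.
11. B. Green, T. Tao. Linear equations in primes. Ann. of Math. 171, 2010, Appendix B.
12. A. Karchmer. Agnostic membership query learning with nontrivial savings: new results and techniques. ALT 2024. arXiv:2311.06690.
13. A. Karchmer. Distributional PAC-learning from Nisan's natural proofs. ITCS 2024. arXiv:2310.03641.
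14. M. Krause, S. Lucks. On learning versus distinguishing and the minimal hardware complexity of pseudorandom function generators. ECCC Report 14, 2000.
15. E. Okol'nishnikova. On lower bounds for branching programs. Siberian Adv. Math. 3, 1993.
16. V. Raghavan, D. Wilkins. Learning μ-branching programs with queries. COLT 1993.
17. R. Raz. The BNS-Chung criterion for multi-party communication complexity. Comput. Complexity 9, 2000.
18. M. Sauerhoff. Lower bounds for randomized read-k-times branching programs. STACS 1998.
19. R. Servedio, L.-Y. Tan. What circuit classes can be learned with non-trivial savings? ITCS 2017.
20. V. Shoup. New algorithms for finding irreducible polynomials over finite fields. Math. Comp. 54, 1990.
21. J. Thathachar. On separating the read-k-times branching program hierarchy. STOC 1998.
22. L. Trevisan, M. Tulsiani, S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. CCC 2009.

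## 5 Appendix

### 5.1 Facts about Box Norms

Let $R$ be a real function on a product of $e$ finite sets with the uniform measure. For independent points $y^0,y^1$, define
$$\operatorname{Box}(R)=\mathbf E\prod_{\omega\in\{0,1\}^e}R(y_1^{\omega_1},\dots,y_e^{\omega_e}).$$
For $e=0$, the function $R$ is a number and $\operatorname{Box}(R)=R$. For $e\ge1$, write $R_a$ for the slice of $R$ with first coordinate $a$. The definition gives
$$\operatorname{Box}(R)=\mathbf E_{a,b}\operatorname{Box}(R_aR_b).\tag{8}$$

We use two standard consequences of the Cauchy–Schwarz inequality [2, 11, 17]. First, for $e\ge1$, $\operatorname{Box}(R)$ is nonnegative and $\operatorname{Box}(R)^{1/2^e}$ is a seminorm. Hence $R\mapsto\operatorname{Box}(R\phi)$ is convex for every fixed $\phi$. This also holds for $e=0$, where the map is linear.

Second, if $e\ge1$ and each $\chi_j$ takes values in $[-1,1]$ and ignores coordinate $j$, then
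$$|\langle R,\chi_1\cdots\chi_e\rangle|\le\operatorname{Box}(R)^{1/2^e}.\tag{9}$$

### 5.2 The Grid Predictor: Proof of Lemma 3

The construction applies the quadratic potential argument of online prediction [8] to one coordinate after another.

For $0\le e\le p$, a *penalty* in dimension $e$ is an explicitly listed sum
$$K(R)=\sum_{(c,\phi)}c\operatorname{Box}(R\phi),$$
where $c\ge0$ and $\phi:\{1,\dots,m\}^e\to[-1,1]$. Its *mass* is $|K|=\sum c$. For $G:\{1,\dots,m\}^e\to[-1,1]$ put
$$\operatorname{val}(G;K)=\min_R\big(\|G-R\|_1+K(R)\big),$$
where $R$ ranges over the functions into $[-1,1]$. The triangle inequality gives
$$|\operatorname{val}(G;K)-\operatorname{val}(H;K)|\le\|G-H\|_1.\tag{10}$$

All our penalties will have at most $m^p$ terms and mass at most $2^p\lambda$. The objective is then an explicit convex function on a cube of dimension at most $m^p$. Its Lipschitz constant in the maximum norm is at most $1+4^p\lambda$. Projected subgradient descent therefore finds a point within $\eta/4$ of the optimal value in deterministic polynomial time. We round this point to multiples of $\eta/(8\cdot4^p\lambda)$, which costs at most another $\eta/4$. We call the result the *computed minimizer*.

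**Part (a).** We have $\operatorname{val}(G)=\operatorname{val}(G;\lambda\operatorname{Box})$, so the value can be computed as claimed. It is nonnegative, and the choice $R=0$ shows that it is at most $1$.

For any admissible $R$, put $u=\operatorname{Box}(R)^{1/2^p}\le1$. Either $u\le\eta$, or $\lambda\operatorname{Box}(R)\ge1\ge u$. By (9),
$$|\langle G,\chi\rangle|\le\|G-R\|_1+u\le\|G-R\|_1+\lambda\operatorname{Box}(R)+\eta.$$
Minimizing over $R$ proves (a).

**Removing one coordinate.** Let $K$ be a penalty in dimension $e\ge1$ with $|K|\le2^{p-1}\lambda$. Let $H$ be a function into $[-1,1]$ in the same dimension. For $a=1,\dots,m$ in turn, define a penalty in dimension $e-1$ by
$$K^a(Q)=\frac2m\sum_{b<a}\ \sum_{(c,\phi)}c\operatorname{Box}\big(Q\,\phi_a\phi_bR^b\big),$$
and let $R^a$ be the computed minimizer for $\operatorname{val}(H_a;K^a)$.

The penalty $K^a$ has mass at most $2|K|$, and at most $m$ times as many terms as $K$. It is determined by $K$ and the slices $H_b$ with $b<a$.

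Let $R$ be the function with slices $R^1,\dots,R^m$. By (8),
$$K(R)=\frac1{m^2}\sum_{a,b}\sum_{(c,\phi)}c\operatorname{Box}(R^a\phi_aR^b\phi_b)\le\frac1m\sum_aK^a(R^a)+\frac{|K|}m.$$
Indeed, the terms with $a\ne b$ add up exactly to the first summand, and those with $a=b$ contribute at most the second. We have $|K|/m\le\eta$, and each $R^a$ is optimal to within $\eta$. Using $R$ as a candidate in the minimum therefore gives
$$\operatorname{val}(H;K)\le\mathbf E_a\operatorname{val}(H_a;K^a)+2\eta.$$
Now keep all penalties fixed and apply (10) to both sides. For every $G$ we get
$$\operatorname{val}(G;K)\le\mathbf E_a\operatorname{val}(G_a;K^a)+2\|G-H\|_1+2\eta.\tag{11}$$

**Part (b).** We attach a penalty to every prefix of a point of $Y$. The empty prefix receives $\lambda\operatorname{Box}$. Suppose the prefix $(i_1,\dots,i_{j-1})$ has penalty $K$. Apply the preceding construction with
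$$H=G_j(i_1,\dots,i_{j-1},\cdot),$$
and attach $K^{i_j}$ to $(i_1,\dots,i_j)$. A prefix of length $j$ then has a penalty with at most $m^j$ terms and mass at most $2^j\lambda$, as required above.

The penalty $K_i$ of a complete point $i$ has dimension zero, so $K_i(Q)=\sigma_iQ$ for a real number $\sigma_i$. The predictor returns
$$\Psi(i)=\operatorname{clip}(\sigma_i).$$
Computing it takes at most $pm$ minimizations, and $G_j$ is read only where $y_j<i_j$. Every coefficient is a power of two, and every $\phi$ is a product of fewer than $2^p$ rounded values. This gives the bound on the bit length.

We claim that
$$\operatorname{val}(G(i);K_i)=\min_{|Q|\le1}\big(|G(i)-Q|+\sigma_iQ\big)\le G(i)\Psi(i).\tag{12}$$
If $|\sigma_i|\le1$, take $Q=G(i)$. If $\sigma_i>1$, the choice $Q=-1$ gives $G(i)+1-\sigma_i\le G(i)$. If $\sigma_i<-1$, the choice $Q=1$ gives $1-G(i)+\sigma_i\le-G(i)$.

Finally, for each $j$, apply (11) at every prefix of length $j-1$ and average over these prefixes. The error terms average to $2\|G-G_j\|_1+2\eta$. Chaining the resulting $p$ inequalities and using (12), we obtain
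$$\operatorname{val}(G)\le\langle G,\Psi\rangle+2\sum_{j=1}^p\|G-G_j\|_1+2p\eta.$$
This is (4). □
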